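\documentclass[12pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}

\title{Bounding the satisfiability transition without a core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knysh, Smelyanskiy and Morris bounded the satisfiability thresholds of three
random problems by trimming a formula to its core and computing the annealed
entropy of the core. We obtain their three numerical bounds, two of them in
stronger form, from one elementary interpolation inequality. No trimming or
saddle-point analysis is needed, and the arithmetic can be done by hand. Random
positive $1$-in-$3$-SAT is shown to be unsatisfiable with high probability at
$0.64$ clauses per variable, compared with their $0.644$. The same inequality
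recovers the known upper bounds $0.918$ for $3$-XOR-SAT and $4.67$ for $3$-SAT.
An appendix proves the known matching lower bound for XOR-SAT.
\end{abstract}

\maketitle

\section{Introduction}

A random formula with $N$ boolean variables and $M=\lfloor\alpha N\rfloor$
clauses of length $K$ ceases to be satisfiable when $\alpha$ is large. The
simplest proof of this is the annealing, or first moment, bound: the expected
number of solutions tends to zero. That bound is usually too high, because rare
formulae with many solutions dominate the expectation.

Knysh, Smelyanskiy and Morris \cite{ksm} reduce this effect by first trimming the
formula to a core. They find the size of the core from self-consistency
equations, enumerate cores together with their solutions, and optimize the
resulting entropy numerically. For $K=3$ they report the upper bounds $0.918$ for
XOR-SAT (which is exact), $5.189$ for SAT, and $0.644$ for positive
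$1$-in-$K$-SAT.

The first two problems have been studied extensively. The XOR-SAT threshold was
determined in \cite{dm,mrz,ps}, with later proofs in \cite{acgm,ckkr}. For
$3$-SAT the bound $4.667$ was already available \cite{kkks}, and a bound below
$4.267$ has recently been given \cite{av}. For positive $1$-in-$3$-SAT, also
called Exact Cover, the known lower bound is $0.546$ \cite{km} and the cavity
prediction is about $0.626$ \cite{rsz}. Both of those papers take the upper bound
$0.644$ from \cite{ksm}. We know of no other derivation of it and no improvement.

Throughout, $K\geqslant3$ and $\alpha>0$ are fixed, and ``w.h.p.'' means with
probability tending to $1$ as $N\to\infty$. The $KM$ variables in the clauses are
drawn independently and uniformly, and repeated variables count with
multiplicity. With probability bounded away from zero, no clause repeats a
variable and no clause is repeated. Our results therefore also hold in the
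ensembles that forbid such repetitions. Define
\begin{equation}\label{eq:phi}
 \phi_\alpha(g)=\e^{-K\alpha g^{K-1}}-1+K\alpha g^{K-1}-(K-1)\alpha g^K,
 \qquad
 \alpha_K=\inf\Big\{\alpha>0:\max_{0\leqslant g\leqslant1}\phi_\alpha(g)>0\Big\}.
\end{equation}

\begin{theorem}
\textup{(a)} Random $K$-XOR-SAT is w.h.p.\ unsatisfiable for $\alpha>\alpha_K$
and w.h.p.\ satisfiable for $\alpha<\alpha_K$. Moreover $\alpha_3<0.918$.

\textup{(b)} Random $3$-SAT is w.h.p.\ unsatisfiable for $\alpha\geqslant4.67$.

\textup{(c)} Random positive $1$-in-$3$-SAT is w.h.p.\ unsatisfiable for
$\alpha\geqslant0.64$.
\end{theorem}

Of these statements only (c) is new. The upper bounds are proved by replacing the
clauses with random penalties on single variables, after which the variables
decouple. This is the interpolation method of Guerra and Toninelli \cite{gt},
brought to sparse formulae in \cite{fl,pt}. The random walk that we use to
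interpolate at fixed degrees is that of Lelarge and Oulamara \cite{lo}, who
adapted it from Salez \cite{salez}. Achlioptas and Menchaca-M\'endez \cite{am}
interpolate a minimum cost directly, and Vorobyev \cite{vor} does so with an
exponential weight, as we do. Our lemma is a bound of the one-step replica
symmetry breaking type found in \cite{lo,vor}, with a single nonrandom trial law.

Two observations make the proof short. First, with such a trial law one need not
take a logarithm. The interpolation step is then a linear inequality, and it
requires neither an expansion in replicas nor concentration of the cost. Second,
although a $1$-in-$K$ clause lacks the product form used in interpolation, an
``or'' clause has it. Once the degrees are fixed, positive $1$-in-$K$-SAT becomes
a minimum-weight problem for ``or'' clauses.

Section \ref{sec:xor} introduces the method and applies it to $K$-XOR-SAT.
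Sections \ref{sec:sat} and \ref{sec:one} give unsatisfiability criteria for
$K$-SAT and positive $1$-in-$K$-SAT. Section \ref{sec:num} evaluates the criteria
at $K=3$, and section \ref{sec:sum} is a summary. The satisfiable side of (a),
which nothing else depends on, is in the appendix. The proof of (c) uses only
sections \ref{sec:cap}, \ref{sec:one} and \ref{sec:num}.

\section{\label{sec:xor}$K$-XOR-SAT}

Here a clause prescribes the sum modulo $2$ of its $K$ variables, and the
prescribed values are independent fair bits. The expected number of solutions is
$2^{N-M}$, so annealing gives the bound $1$. We first set up the method in a form
that serves all three problems.

\subsection{\label{sec:cap}Concept of a \textit{cap}}

Generate the formula in two stages. First give each of $KM$ \emph{slots} an
independent uniform variable (and, for $K$-SAT, a fair sign). Write $v(h)$ for
the variable in slot $h$, and $d_v$ for the \emph{degree} of $v$, the number of
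slots that hold it. Then group the slots uniformly at random into $M$ clauses,
and call the result $F$. Until the end of the proof of the lemma, the first stage
is held fixed.

A \emph{cap} $(h,b)$ is a single slot $h$ with a \emph{price} $b$, taken from a
given finite subset of $[0,\infty]$. One may think of $b$ as the fee for leaving
that slot unsatisfied. A \emph{partial formula} is a collection of clauses and
caps on disjoint slots. Its unused slots are called \emph{free}.

A \emph{cost} is a function $H$ from partial formulae to $[0,\infty]$ with the
following property. For every partial formula $G$ there are numbers
$\Delta_h\in[0,\infty]$, one for each free slot, such that adding a clause or a
cap on free slots gives
\begin{align}
 H\big(G+(h_1,\dots,h_K)\big)&\geqslant H(G)+\min(\Delta_{h_1},\dots,\Delta_{h_K}),
 \label{eq:clause}\\
 H\big(G+(h,b)\big)&=H(G)+\min(\Delta_h,b).\label{eq:cap}
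\end{align}

\begin{lemma}
Let $H$ be a cost and let $0<\eps<1$, with the convention $\eps^\infty=0$. Let
$\delta_1,\dots,\delta_K$ be independent, identically distributed prices that are
finite with positive probability, and put
$Z=\E\,\eps^{\min(\delta_1,\dots,\delta_K)}$. Let $F^*$ have a cap on every
slot, with independent prices distributed as $\min(\delta_1,\dots,\delta_{K-1})$.
Then
\begin{equation}\label{eq:lemma}
 \E\,\eps^{H(F)}\leqslant \e^{O(\sqrt M)}\,Z^{-(K-1)M}\;\E\,\eps^{H(F^*)}.
\end{equation}
The implied constant depends only on $K$, $\eps$ and the law of $\delta_1$.
\end{lemma}

\begin{proof}
Let $W(j,s)$ be the mean of $\eps^{H(G)}$ when $G$ consists of $j$ clauses and
$s$ caps, placed uniformly at random and priced as in $F^*$. We must compare
$W(M,0)$ with $W(0,KM)$. Put $L=\lceil\sqrt M\rceil$, $m=M-L$ and $z=Z-1/L$, and
take $M$ large enough that $m,z>0$.

\emph{One step.} Fix a partial formula with at least $KL$ free slots. Let $\xi$
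be an independent exponential variable with $\Prob(\xi\geqslant a)=\eps^a$. Given
$\xi$, let $u$ be the fraction of free slots with $\Delta_h>\xi$, and let $w$ be
the probability that $\delta_1>\xi$. Then $Z=1-\E w^K$. By (\ref{eq:cap}), a
random new cap multiplies $\eps^H$ on average by
\[
 1-\E\,uw^{K-1}.
\]
By (\ref{eq:clause}), a random new clause multiplies it on average by at most
\[
 1-\E\,u^K+(K-1)/L.
\]
The last term pays for sampling without replacement, since $K$ independent free
slots fail to be distinct with probability at most $\binom K2/(KL)$. The
arithmetic--geometric mean inequality gives $Kuw^{K-1}\leqslant u^K+(K-1)w^K$.
Averaging over the partial formula, we obtain
\begin{equation}\label{eq:step}
 W(j,s+1)\geqslant\frac1K\,W(j+1,s)+\frac{K-1}{K}\,z\,W(j,s)
 \qquad\text{whenever } Kj+s\leqslant Km .
\end{equation}

\emph{Iteration.} Expand $W(0,Km)$ by applying (\ref{eq:step}) $Km$ times. Each
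step removes a cap and either adds a clause or does not. Let $j_t$ be the number
of clauses after $t$ steps. All terms are nonnegative, so we may keep only the
sequences of choices with $j_{Km}=m$ and $Kj_t\leqslant t$ for all $t$. Along
these sequences (\ref{eq:step}) always applies.

Any sequence with $j_{Km}=m$ can be rotated cyclically into one that we keep, by
starting just after a maximum of $Kj_t-t$. (This is the usual cycle-lemma
argument.) Hence at least $\binom{Km}{m}/(Km)$ sequences are kept. Also $m$ is
the most likely value of a binomial variable with parameters $Km$ and $1/K$, so
it has probability at least $1/(Km+1)$. Therefore
\[
 W(0,Km)\geqslant\frac{z^{(K-1)m}}{Km(Km+1)}\,W(m,0).
\]
Finally, (\ref{eq:clause}) gives $W(m,0)\geqslant W(M,0)$, and (\ref{eq:cap})
gives $W(0,KM)\geqslant(\E\,\eps^{\delta_1})^{KL}\,W(0,Km)$. Since
$z^m=\e^{O(\sqrt M)}Z^M$, this proves (\ref{eq:lemma}).
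\end{proof}

In each application $H(F^*)$ is a sum of independent terms, one per variable, and
the lemma leads to a bound
\begin{equation}\label{eq:form}
 \Prob(\text{sat}\mid d_1,\dots,d_N)\leqslant
 \exp\Big(\sum_v f(d_v)+cM+O(\sqrt M)\Big),
\end{equation}
where $c$ is a constant and $f(d+1)-f(d)$ is bounded. Changing the variable in
one slot changes $\sum_vf(d_v)$ by $O(1)$, so this sum has variance $O(N)$ by the
Efron--Stein inequality. Each $d_v$ is binomial with bounded second moment and
converges in law to a Poisson variable $D\sim\Po(K\alpha)$. Thus
$N^{-1}\sum_vf(d_v)\to\E f(D)$ in probability, and the formula is w.h.p.\
unsatisfiable as soon as
\begin{equation}\label{eq:crit}
 \E f(D)+c\,\alpha<0 .
\end{equation}
Adding clauses preserves unsatisfiability, so the conclusion extends to all
larger $\alpha$.

\subsection{Improved bound for $K$-XOR-SAT}

Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb F_2^N$, and allow the prices
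$0$ and $1$. We associate a matrix with each partial formula. A clause
contributes the row $e_{v(h_1)}+\dots+e_{v(h_K)}$, a cap $(h,1)$ contributes the
row $e_{v(h)}$, and a cap $(h,0)$ contributes nothing. Let $H$ be the
\emph{deficiency} of this matrix, that is, the number of rows minus the rank.

Put $\Delta_h=1$ if $e_{v(h)}$ is in the row space, and $\Delta_h=0$ otherwise. A
new row raises $H$ by $1$ if it lies in the row space, and leaves $H$ unchanged
if it does not. Hence (\ref{eq:clause}) and (\ref{eq:cap}) hold. Given $F$, the
equations are consistent with probability $2^{-H(F)}$, which is at most
$\eps^{H(F)}$ for $\eps\geqslant1/2$.

Take $\Prob(\delta_1=1)=g$, so that $Z=1-(1-\eps)g^K$. Then
$H(F^*)=\sum_v(Y_v-1)_+$, where the $Y_v$ are independent binomial variables with
parameters $d_v$ and $g^{K-1}$. By the lemma and $x\leqslant\e^{x-1}$, the bound
(\ref{eq:form}) holds with $f(d_v)=\E\,\eps^{(Y_v-1)_+}-1$ and $c=-(K-1)\ln Z$.
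With $Y\sim\Po(K\alpha g^{K-1})$, the left side of (\ref{eq:crit}) is
\[
 S(\eps)=\E\,\eps^{(Y-1)_+}-1-(K-1)\alpha\ln\big(1-(1-\eps)g^K\big).
\]
We have $S(1)=0$ and
\begin{equation}\label{eq:phiY}
 S'(1)=\E(Y-1)_+-(K-1)\alpha g^K=\phi_\alpha(g).
\end{equation}
If $\phi_\alpha(g)>0$, then $S(\eps)<0$ for $\eps$ slightly below $1$. This
proves unsatisfiability w.h.p.\ for every $\alpha>\alpha_K$.

This is the threshold found in \cite{ksm}. Indeed, $\phi_\alpha(g)<0$ for small
$g>0$ and $\phi_\alpha'(1)<0$, so at $\alpha=\alpha_K$ the graph of $\phi_\alpha$
touches zero at some $g\in(0,1)$. The conditions
$\phi_\alpha'(g)=\phi_\alpha(g)=0$ read
\[
 1-g=\e^{-K\alpha g^{K-1}},\qquad \alpha g^K=g-K\alpha g^{K-1}+K\alpha g^K,
\]
and these are the two equations derived there from the core.

\section{\label{sec:sat}$K$-SAT model}

Each slot now holds a literal, and a clause demands that at least one of its
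literals be true. Annealing proves unsatisfiability when
$\ln2+\alpha\ln(1-2^{-K})<0$, which for $K=3$ gives $5.191$.

\subsection{Cost for $K$-SAT}

Allow the prices $0$ and $\infty$. A cap of price $\infty$ demands that its
literal be true, and a cap of price $0$ demands nothing. Let $H(G)=0$ if $G$ is
satisfiable and $H(G)=\infty$ otherwise, so that $\eps^H$ is the indicator of
satisfiability. Put $\Delta_h=0$ if some solution of $G$ makes the literal in $h$
true, and $\Delta_h=\infty$ otherwise. Then (\ref{eq:clause}) and (\ref{eq:cap})
both hold with equality.

\subsection{Improved bound for $K$-SAT}

Let $\delta_1$ take each price with probability $1/2$, so that $Z=1-2^{-K}$.
Average (\ref{eq:lemma}) over the signs. Each slot of $F^*$ then independently
forbids the value $0$ for its variable with probability $2^{-K}$, forbids the
value $1$ with probability $2^{-K}$, and otherwise forbids nothing. A variable of
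degree $d$ is left with an allowed value with probability
\[
 2(1-2^{-K})^d-(1-2^{1-K})^d=Z^d\,(2-\theta^d),\qquad \theta=1-\frac1{2^K-1}.
\]
Since $\sum_vd_v=KM$, the bound (\ref{eq:form}) holds with $f(d)=\ln(2-\theta^d)$
and $c=\ln Z$. By Jensen's inequality, (\ref{eq:crit}) follows from
\begin{equation}\label{eq:sat}
 \ln\Big(2-\e^{-K\alpha/(2^K-1)}\Big)+\alpha\ln\big(1-2^{-K}\big)<0 .
\end{equation}
This is the criterion that was obtained in \cite{kkks} by counting locally
maximal solutions.

\section{\label{sec:one}Positive $1$-in-$K$-SAT model}

In this problem there are no negations, and a clause demands that exactly one of
its variables equal $1$. For $K=3$ annealing gives $0.805$ \cite{ksm}.

\subsection{Cost for positive $1$-in-$K$-SAT}

Call $x\in\{0,1\}^N$ a \emph{cover} if every clause contains at least one $1$.
The number of slots that hold a $1$ is $\sum_vd_vx_v$. Hence the solutions of $F$
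are exactly the covers with $\sum_vd_vx_v=M$. This is the familiar description of
an exact cover as a cover of least possible weight. We allow the prices
$0,1,\infty$ and define
\begin{equation}\label{eq:H}
 H(G)=\min_{x\text{ a cover of }G}\Big(\sum_vd_vx_v
 +\sum_{\substack{\text{caps }(h,b)\text{ of }G\\ x_{v(h)}=0}}b\Big).
\end{equation}
The weights $d_v$ are the degrees fixed in the first stage, and do not depend on
$G$. The minimum is finite, as the all-ones assignment shows.

Let $H(G)+\Delta_h$ be the same minimum restricted to $x_{v(h)}=1$. A new clause
requires one of its slots to hold a $1$, so (\ref{eq:clause}) holds with
equality. With a new cap we either set $x_{v(h)}=1$ or pay $b$, which gives
(\ref{eq:cap}). Thus $H$ is a cost. If $F$ has a solution then
$H(F)\leqslant M$, so
\begin{equation}\label{eq:markov}
 \Prob(\text{sat}\mid d_1,\dots,d_N)\leqslant\eps^{-M}\,\E\,\eps^{H(F)} .
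\end{equation}

\subsection{Improved bound for positive $1$-in-$K$-SAT}

Fix $0<r<1$ and $\tau>0$, and put
\[
 A=1-r^K+K\tau,\qquad C=1-r^{K-1},\qquad B=C+(K-1)\tau .
\]
For small $\eps$, let $\delta_1$ equal $0$ with probability $\eps\tau$, equal
$\infty$ with probability $r$, and equal $1$ otherwise. (These values play the
roles of ``forced true'', ``forced false'' and ``free'' in the cavity analysis of
\cite{rsz}.) Then
\[
 Z=1-(1-\eps\tau)^K+\eps\big[(1-\eps\tau)^K-r^K\big]=\eps A+O(\eps^2).
\]
The price $b$ of a cap is finite with probability $C$ and is zero with
probability at most $(K-1)\eps\tau$. Hence $\E\,\eps^b\leqslant\eps B$.

Since $F^*$ has no clauses, the minimum in (\ref{eq:H}) is taken one variable at
a time. A variable of degree $d$, whose caps have prices $b_1,\dots,b_d$,
contributes $\min(d,b_1+\dots+b_d)$. This equals $d$ if some price is infinite,
and equals the sum of the prices otherwise. Therefore
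\[
 \E\,\eps^{\min(d,\,b_1+\dots+b_d)}=\eps^d(1-C^d)+(\E\,\eps^b)^d
 \leqslant\eps^d\,(1+B^d-C^d).
\]
Multiply over the variables, using $\sum_vd_v=KM$, and apply (\ref{eq:lemma}) and
(\ref{eq:markov}):
\[
 \Prob(\text{sat}\mid d_1,\dots,d_N)\leqslant
 \e^{O(\sqrt M)}\,(Z/\eps)^{-(K-1)M}\prod_v\big(1+B^{d_v}-C^{d_v}\big).
\]
This has the form (\ref{eq:form}), because $f(d)=\ln(1+B^d-C^d)$ stays within
$\ln2$ of the linear function $d\max(\ln B,0)$. We can fix $\eps$ so that
$Z/\eps$ is as close to $A$ as we wish. By (\ref{eq:crit}), the formula is
w.h.p.\ unsatisfiable whenever
\begin{equation}\label{eq:one}
 \E\ln\big(1+B^D-C^D\big)<(K-1)\,\alpha\ln A,\qquad D\sim\Po(K\alpha).
\end{equation}

\section{\label{sec:num}Numerical results}

Every choice of the parameters gives a valid criterion, so one evaluation
suffices for each problem. Let $K=3$.

For XOR-SAT take $\alpha=0.918$ and $g=0.883$. Then
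\[
 \phi_\alpha(g)>0.11680-1+2.14726-1.26403>0,
\]
so $\alpha_3<0.918$.

For SAT take $\alpha=4.67$. Then
\[
 \ln\big(2-\e^{-3\alpha/7}\big)<0.6232<0.6235<\alpha\ln(8/7),
\]
so (\ref{eq:sat}) holds. This proves (b).

For positive $1$-in-$3$-SAT take $r=2/3$ and $\tau=1/3$, which gives $A=46/27$,
$B=11/9$ and $C=5/9$. After subtracting $\E\ln B^D=3\alpha\ln B$ from both sides,
(\ref{eq:one}) becomes
\begin{equation}\label{eq:final}
 \E\ln\Big(1+\frac{9^D-5^D}{11^D}\Big)<\alpha\ln\frac{2116}{1331}.
\end{equation}
Let $\alpha=0.64$, so that $D\sim\Po(1.92)$. The term $D=0$ vanishes. For
$D\geqslant6$ the fraction is at most $(9/11)^6<0.3$. Table \ref{tab} shows that
the left side is at most $0.29635$. The right side exceeds
$0.64\times0.4635=0.29664$. This proves (c).

\begin{table}[!ht]
\caption{\label{tab}The left side of (\ref{eq:final}) at $\alpha=0.64$. Every
entry is an upper bound.}
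\begin{ruledtabular}
\begin{tabular}{lcccccc}
$d$ & $1$ & $2$ & $3$ & $4$ & $5$ & $\geqslant6$\\
\hline
probability & 0.2815 & 0.2703 & 0.1730 & 0.0831 & 0.0319 & 0.0139\\
logarithm   & 0.3102 & 0.3804 & 0.3742 & 0.3404 & 0.2981 & 0.2624\\
product     & 0.08733 & 0.10283 & 0.06474 & 0.02829 & 0.00951 & 0.00365
\end{tabular}
\end{ruledtabular}
\end{table}

\section{\label{sec:sum}Summary}

The recursion (\ref{eq:step}) replaces both stages of \cite{ksm}, the
determination of the core and the computation of its entropy. What remains for
each problem is to name a cost and to take an average at a single variable. For
$K=3$ this gives $0.918$, $4.67$ and $0.64$ in place of $0.918$, $5.189$ and
$0.644$.

The criteria (\ref{eq:sat}) and (\ref{eq:one}) hold for every $K\geqslant3$. No
values are reported in \cite{ksm} for $K>3$, and we have not compared these two
criteria with its implicit formulae in that range. Our parameters were chosen for
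easy arithmetic, and we do not claim that $0.64$ is the limit of the method.

\appendix

\section{The lower bound for $K$-XOR-SAT}

We show that for $\alpha<\alpha_K$ the $M$ rows are w.h.p.\ linearly independent.
The equations are then solvable, which completes (a). The result is known
\cite{dm,ps}. The argument below is a condensed version of the pinning and
Aizenman--Sims--Starr method of \cite{acgm,ceghr}. Fix $\beta$ with
$\alpha<\beta<\alpha_K$, so that $\phi_\beta\leqslant0$ on $[0,1]$.

\emph{Pinning.} Take any matrix with $N$ columns, and independent uniform indices
$i_1,i_2,\dots$. Let $V_t$ be the span of its rows and of the $t$ \emph{pins}
$e_{i_1},\dots,e_{i_t}$. Call $i$ \emph{frozen} if $e_i\in V_t$. Call a list of
indices \emph{bad} if the unit vectors of its unfrozen entries, taken with
multiplicity, are linearly dependent modulo $V_t$. We claim that if $t$ is
uniform on $\{0,\dots,T-1\}$, then a list of $\ell$ fresh uniform indices is bad
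with probability at most $\ell^2/T$.

To see this, take the list to be $i_{t+1},\dots,i_{t+\ell}$. If it is bad, then
$e_{i_{t+k+1}}\in V_{t+k}\setminus V_t$ for some $0\leqslant k<\ell$. For given
$t$ and $k$ this event has probability $p_{t+k}-p_t$, where
$p_t=\Prob(e_{i_{t+1}}\in V_t)$. The average over $t$ telescopes to at most
$k/T$, and summing over $k$ proves the claim.

\emph{Adding a variable.} Let $a_N$ be the expected deficiency of the system with
$N$ variables, $\Po(\beta N)$ clauses and $t$ pins, with $t$ as above. Couple the
systems for $N$ and $N+1$ through a common part on $N$ variables, consisting of
$t$ pins and a Poisson number of clauses with mean $\beta(N+1)(N/(N+1))^K$. Let
$u$ be the fraction of frozen variables in the common part. Adding or deleting a
row changes the deficiency by at most $1$. Up to an expected $O(T/N)$ such
changes, the two systems are obtained as follows.
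\begin{enumerate}
\item For $N$, add $\Po((K-1)\beta)$ uniform clauses. Unless the list of their
variables is bad, the deficiency grows by the number of these clauses whose
variables are all frozen. Given $u$, that number has mean $(K-1)\beta u^K$.
\item For $N+1$, add $\Po(K\beta)$ clauses, each made of the new variable and
$K-1$ uniform old ones. Unless the list of old variables is bad, the deficiency
grows by $(Y-1)_+$, where $Y$ counts the added clauses whose old variables are
all frozen. Given $u$, we have $Y\sim\Po(K\beta u^{K-1})$.
\end{enumerate}
When $k$ clauses are added, bad lists cause an expected error of at most
$k(Kk)^2/T$. By (\ref{eq:phiY}),
\[
 a_{N+1}-a_N=\E\,\phi_\beta(u)+O(1/T+T/N)\leqslant O(1/T+T/N).
\]
Hence $\limsup a_N/N=O(1/T)$. Removing the pins cannot increase the deficiency,
and $T$ is arbitrary. So $\Po(\beta N)$ clauses have expected deficiency $o(N)$.

\emph{Full rank.} Let $q_n$ be the probability that a random clause lies in the
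span of $n-1$ independent ones. It is nondecreasing in $n$, and $n$ clauses have
expected deficiency $q_1+\dots+q_n$. The previous step therefore gives
$(\beta-\alpha)Nq_M=o(N)$. In $F$, the expected number of rows spanned by the
other rows is thus $Mq_M=o(N)$. It follows that, for any fixed $\eta>0$, w.h.p.\
no set of more than $\eta N$ rows sums to zero.

If $s\leqslant\eta N$ rows sum to zero, every variable occurs in those clauses an
even number of times, so they involve at most $Ks/2$ variables. For
$\eta\leqslant2/K$, the expected number of such nonempty sets is at most
\[
 \sum_{1\leqslant s\leqslant\eta N}\binom Ms\binom N{\lfloor Ks/2\rfloor}
 \Big(\frac{Ks}{2N}\Big)^{Ks}
 \leqslant\sum_{1\leqslant s\leqslant\eta N}
 \Big[\e\alpha\Big(\frac{\e K}2\Big)^{K/2}\Big(\frac sN\Big)^{K/2-1}\Big]^s .
\]
Since $K\geqslant3$, we can choose $\eta$ so that the bracket is at most $1/2$.
Each term tends to zero, and hence so does the sum, by dominated convergence. The
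rows are therefore independent w.h.p. \qed

\end{document}
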